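# The optimal asymptotic variance of Hermite-domain identification under unknown feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest asymptotic variance with which a continuous-time state-space model can be identified from $n$ Hermite coefficients of a record of length $T$, when the feedback law is unknown. The plant is multivariable, strictly proper and of known order. The loop is stationary and Gaussian, its spectrum is bounded above and below, and the controller ranges over an arbitrarily small $H^\infty$ ball around a finite-order one. Truncating the expansion is shown to cost exactly as much as a dead time $\tau=\lim T\log T/(4\pi n)$: the first $\tau$ time units of the response to the excitation are deleted from the Fisher information. No estimator does better in the local minimax sense. If $T\ll n\le T^{1+o(1)}$ and the remaining information is nonsingular, explicit estimators that ignore the controller come arbitrarily close to this bound. Thus, whenever the excitation is informative, approaching the Cramér–Rao bound of the record requires $n\gg T\log T$. Laguerre coefficients approach it throughout $T\ll n\le T^{1+o(1)}$. The existing Hermite-domain subspace method is shown to be inconsistent on a first-order example.

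## I. INTRODUCTION

An identified model can be used for control design only together with a reliable measure of its error. The data are often collected in closed loop, under a controller that is not accurately known, so that direct methods, which ignore the controller, are preferred. In Discrete Time (DT) nothing is lost by this choice, since the prediction error method attains the Cramér–Rao Bound (CRB) [1]. The variance of Predictor-Based Subspace Identification (PBSID) is also well understood [2], [3].

Continuous-Time (CT) counterparts of these methods first compress the signals into finitely many coefficients. Laguerre-type functions are used in [4], [5], and Hermite functions in the Hermite-Domain (HD) PBSID method [6]. Barbiero and Lovera [7] obtained variance formulas for HD-PBSID by first-order perturbation, starting from the fact that white noise has white Hermite coefficients. Their analysis presupposes consistency and concerns one algorithm. It leaves open how accurately a plant can be identified from Hermite coefficients, and how many of them are needed.

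Whiteness does not settle these questions. Direct methods rely on the innovation being uncorrelated with past data. However, $n$ Hermite functions fitted to a record of length $T$ are essentially confined to the band $|\omega|\le\Omega\approx4n/T$, on which past and future cannot be separated exactly. The closest earlier result is due to Pintelon and Schoukens [8], who showed that maximum likelihood on a restricted band requires the controller to be known or estimated. For CT instrumental variable methods, efficiency is studied in open loop in [9], and closed-loop consistency in [10]. None of these works determines the information that survives when the controller has unknown order.

In this paper, that information is computed exactly, for strictly proper plants in stationary Gaussian loops excited at all frequencies. A minimum-phase filter with unit gain on the band and gain $T^{-1/2}$ outside it acts at low frequency as a delay $\tau=\log T/(\pi\Omega)$. This filter yields valid instruments. Its inverse acts as an advance, which allows a vanishing change of the controller to imitate the first $\tau$ time units of a change of the plant. For $T\ll n\le T^{1+o(1)}$, the two constructions give matching bounds.

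Several ingredients are classical: Bode's gain–phase relation [11], negative group delay [12], approximation of noncausal functions by causal ones on a band [13], and optimally weighted delayed instruments [14], [15]. The contribution is the information bound and its attainment.

Section II states the problem and Section III describes the estimator. Section IV derives the two bounds. Section V treats the Laguerre basis, Section VI gives an example, and Section VII draws conclusions.

## II. Problem statement

Consider the system in innovation form
$$dx=(Ax+Bu)\,dt+K\,de,\qquad y\,dt=Cx\,dt+de,\tag{1}$$
where $e$ is a Wiener process with unknown incremental covariance $\Lambda>0$, and the matrices depend on $\theta\in\mathbb R^q$. With $z=[u^\top\ y^\top]^\top$, it reads $E_\theta(s)z=\dot e$, where
$$E_\theta(s)=[0\ \ I]-C(sI-A+KC)^{-1}[B\ \ K].$$
The controller is written in coprime factor form as $L(s)z=\dot v$. The excitation $v$ is a standard Wiener process of the dimension of $u$, independent of $e$.

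Hardy spaces refer to the right half-plane, and transfer functions are identified with their values at $s=i\omega$. All functions of frequency satisfy $g(-\omega)=\overline{g(\omega)}$. The Frobenius norm is $|\cdot|$, $d\mu=d\omega/2\pi$, $\|g\|_2^2=\int|g|^2d\mu$, and $\mathcal Ff=\int f(t)e^{-i\omega t}dt$.

The following assumptions hold throughout.

**A1.** The matrices are smooth in $\theta$ near a compact set $\Theta$. On $\Theta$, the matrix $A-KC$ is Hurwitz and $\theta\mapsto E_\theta$ is injective.

**A2.** $L\in H^\infty$, and $M=\begin{bmatrix}L\\ \Lambda^{-1/2}E_\theta\end{bmatrix}$ has an inverse $S\in H^\infty$. Such a triple $(\theta,\Lambda,L)$ is called a *loop*. The signal $z$ is the stationary response of $S$ to standard white noise, with spectrum $\Phi=SS^*$.

**A3.** In the nominal loop $(\theta_0,\Lambda_0,L_0)$, the point $\theta_0$ is interior to $\Theta$, $L_0$ is rational, and $\partial_1E_{\theta_0},\dots,\partial_qE_{\theta_0}$ are linearly independent.

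Neither the plant nor the controller needs to be stable.

Let $h_k$ be the orthonormal Hermite functions. They are scaled as in [6], [7]:
$$\phi_k(t)=\alpha^{-1/2}h_k(t/\alpha),\qquad \alpha=\frac{T}{2\sqrt{2n-1}},\qquad\Omega=\frac{4n-2}{T}.$$
The data are the coefficients
$$\underline z=[z_0,\dots,z_{n-1}],\qquad z_k=\int_{-T/2}^{T/2}\phi_k(t)z(t)\,dt .\tag{2}$$
As $T\to\infty$, the number $n=n(T)$ is such that
$$\tau=\lim\frac{T\log T}{4\pi n}\in[0,\infty]\tag{3}$$
exists. The upper bounds, but not the lower bound, also use:

**A4.** $n/T\to\infty$ and $n=T^{1+o(1)}$.

Let $\mathcal N_\delta$ be the set of loops with $|\theta-\theta_0|+|\Lambda-\Lambda_0|+\|L-L_0\|_\infty\le\delta$. Convergence of loops refers to the same distance. Let $l\ge0$ be a bounded, continuous, even loss with convex sublevel sets. The problem is to find the limit of
$$\mathcal R_T(\delta)=\inf_{\hat\theta}\ \sup_{\mathcal N_\delta}\ \mathbb E\,l\big(\sqrt T(\hat\theta-\theta)\big),\tag{4}$$
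where $\hat\theta$ ranges over all estimators based on (2).

To express the answer, let $\Psi_i=-\Lambda_0^{-1/2}\partial_iE_{\theta_0}S_0$. This function is rational, stable and strictly proper. Split its impulse response as $[\psi_i^v(t)\ \ \psi_i^e(t)]$, according to the two noise sources, and define
$$\mathcal I(\tau)_{ij}=\int_\tau^\infty\operatorname{tr}(\psi_i^v\psi_j^{v\top})\,dt+\int_0^\infty\operatorname{tr}(\psi_i^e\psi_j^{e\top})\,dt.\tag{5}$$
By Girsanov's formula, $\mathcal I(0)$ is the Fisher information per unit time of the complete record with a known controller. Since the impulse responses are analytic, A3 gives $\mathcal I(\tau)>0$ for every finite $\tau$.

## III. Hermite-domain identification with delayed instruments

### A. A band-limiting delay

Fix $\eta\in(0,1)$ and an even $\chi\in C_c^\infty(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1+\eta,1-\eta]$. Let
$$f(s)=\frac1\pi\int_{\mathbb R}\frac{s\,(1-\chi(\nu))}{s^2+\nu^2}\,d\nu=1-\frac1\pi\int_0^\infty e^{-st}\mathcal F\chi(t)\,dt .$$
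The second expression shows that $f$ and its derivatives are bounded and continuous on $\operatorname{Re}s\ge0$. The first gives
$$\operatorname{Re}f(i\omega)=1-\chi(\omega),\qquad f(0)=0,\qquad \frac2\pi\le f'(0)\le\frac{2}{\pi(1-\eta)}.$$
For $d>0$ and $W\ge1$, define
$$w_{d,W}(s)=\exp\big(-dWf(s/W)/f'(0)\big).$$
This filter and its inverse belong to $H^\infty$, and
$$\begin{aligned}
&e^{-\pi dW/2}\le|w_{d,W}|\le1&&\text{for all }\omega,\\
&|w_{d,W}|=1&&\text{for }|\omega|\le(1-\eta)W,\\
&|w_{d,W}|\le e^{-\pi(1-\eta)dW/2}&&\text{for }|\omega|\ge W .
\end{aligned}\tag{6}$$
Its derivatives are bounded uniformly in $W$, and $w_{d,W}(i\omega)\to e^{-i\omega d}$ as $W\to\infty$.

### B. The estimator

Define
$$\zeta(\omega)=\frac1{\sqrt T}\sum_{k<n}z_k\,\mathcal F\phi_k(\omega),\qquad\rho(\omega)=\frac1T\sum_{k<n}|\mathcal F\phi_k(\omega)|^2.$$
Fix $\beta>0$ and a window length $p$. As in HD-PBSID, the filter bank is $r(s)=[(s+\beta)^{-1},\dots,(s+\beta)^{-p}]^\top$. Let
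$$\tilde w(s)=\frac{w_{d,(1-\eta)\Omega}(s)}{1+s/\Omega},\qquad\varpi=\frac{\chi(\omega/\Omega)\,\tilde w}{\sqrt{1-\omega^2/\Omega^2}},\qquad r^\circ=\chi(\omega/\Omega)(r-\bar r),$$
where the constant vector $\bar r$ is chosen so that $\int r^\circ\rho\,d\mu=0$. The instrument filters are
$$Z_\theta=\begin{bmatrix}Z^1\\Z^2_\theta\end{bmatrix}=\begin{bmatrix}\varpi\,r\otimes I\\ r^\circ\otimes E_\theta\end{bmatrix}.\tag{7}$$
The first block produces delayed data, and the second produces undelayed residuals. Set
$$m(\theta)=[m^1\ \ m^2]=\int E_\theta\zeta\zeta^*Z_\theta^*\,d\mu,\qquad\hat\Gamma(\theta)=\int Z_\theta\zeta\zeta^*Z_\theta^*\,d\mu,\qquad\hat\Lambda=\frac{\underline y\,\underline y^\top}{n}.$$

*Step 1.* Let $\tilde\theta$ minimize $|m^1(\theta)|$ over $\Theta$.

*Step 2.* With all quantities evaluated at $\tilde\theta$, let
$$\hat{\mathcal I}_{ij}=\operatorname{tr}(\hat\Lambda^{-1}\partial_im\,\hat\Gamma^{-1}\partial_jm^\top),\qquad
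\hat\theta=\tilde\theta-\hat{\mathcal I}^{-1}\big[\operatorname{tr}(\hat\Lambda^{-1}\partial_im\,\hat\Gamma^{-1}m^\top)\big]_{i=1}^q.\tag{8}$$
If an inverse does not exist, take $\hat\theta=\tilde\theta$.

## IV. Asymptotic variance derivation

Two auxiliary lemmas are stated first and proved in the Appendix. They are then used to derive a bound for all estimators and the variance of (8).

### A. Properties of the projection

Let $P$ be the orthogonal projector onto $\operatorname{span}\{\phi_k\}_{k<n}$ in each channel. Let $J$ be multiplication by the indicator of $[-T/2,T/2]$. Functions of frequency act as Fourier multipliers, so that
$$\operatorname{tr}(Pg)=T\int\operatorname{tr}(g)\,\rho\,d\mu,\qquad\|gJ\|_{\rm HS}=\sqrt T\|g\|_2.\tag{9}$$
Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm tr}$ will denote the trace norm.

**Lemma 1.** *Uniformly in $n$ and $T$:*

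*(a) $\|(I-J)P\|_{\rm HS}+\|1_{|\omega|>\Omega}P\|_{\rm HS}=O(1)$ and $\|(I-J)P\|_{\rm tr}=O(n^{1/6})$.*

*(b) $\rho$ is bounded. For fixed $c<1$, $\rho=\sqrt{1-\omega^2/\Omega^2}+O(1/n)$ on $|\omega|\le c\,\Omega$.*

*(c) If $g$ is a constant plus a smooth $L^2$ function, then $\|[P,g]\|_{\rm tr}=O(\Omega)(\|g'\|_2+\|g''\|_2)$.*

**Lemma 2.** *Assume A4, and let the data come from loops with spectra $\Phi_T$ that converge to the nominal loop. Write $U(g)=\int\zeta^*g\zeta\,d\mu$. Suppose that $|g_T|=O((1+|\omega|)^{-1})$ uniformly in $T$, that $g_T\to g$ pointwise, and that $\|[P,g_T]\|_{\rm tr}=T^{o(1)}$. Then*
$$\sqrt T\Big(U(g_T)-\int\operatorname{tr}(g_T\Phi_T)\rho\,d\mu\Big)\Rightarrow N\big(0,\tfrac12\|S_0^*(g+g^*)S_0\|_2^2\big).$$
*Moreover, $\underline z\,\underline z^\top/T=\int\Phi_T\rho\,d\mu+o_p(1)$.*

### B. Lower bound for all estimators

*Least favorable loops.* Suppose that $\tau>0$. Choose $d$ and $\eta$ with $0<d<(1-\eta)\tau$, and $\vartheta\in C_c^\infty(0,d)$ with $0\le\vartheta\le1$. Let $\Omega_1=\max(\Omega,\sqrt{\log T})$ and $w=w_{d,\Omega_1/(1-\eta)}$. Since $\pi\Omega_1/\log T\to1/\tau$, it follows from (6) that, for some $\epsilon\in(0,1/2)$,
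$$\|1/w\|_\infty=O(T^{1/2-\epsilon}),\qquad|w|=1\ \text{ for }|\omega|\le\Omega_1.$$
Define the $H^\infty$ functions
$$F_i(s)=\frac1{w(s)}\int_0^d\vartheta(t)\psi_i^v(t)^\top e^{-s(d-t)}dt.$$
Although $F_i$ is causal, it converges pointwise on the axis to the anticausal function $(\mathcal F(\vartheta\psi_i^v))^*$. If $\tau=0$, take $\vartheta=0$ and $F_i=0$, with the same $\Omega_1$.

For fixed $h\in\mathbb R^q$, keep $\Lambda=\Lambda_0$ and set
$$\theta_h=\theta_0+\frac h{\sqrt T},\qquad L_h=L_0+\frac1{\sqrt T}\sum_ih_iF_i\Lambda_0^{-1/2}E_{\theta_0}.\tag{10}$$
Since $\Lambda_0^{-1/2}E_{\theta_0}S_0=[0\ \ I]$,
$$X_h:=M_hS_0-I=\frac1{\sqrt T}\sum_ih_i\begin{bmatrix}0&F_i\\-\mathcal F\psi_i^v&-\mathcal F\psi_i^e\end{bmatrix}+O\Big(\frac1{T(1+|\omega|)}\Big).$$
Thus $\|X_h\|_\infty=O(T^{-\epsilon})$, and (10) is a loop in $\mathcal N_\delta$ for large $T$. Its spectrum is $S_0(I+N_h)S_0^*$, with
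$$N_h=-X_h-X_h^*+O(|X_h|^2),\qquad\|N_h\|_\infty=O(T^{-\epsilon}).$$
On $|\omega|\le\Omega_1$, one has $\sqrt T|N_h|=O((1+|\omega|)^{-1})$. Dominated convergence then gives
$$\big\|\sqrt T\,N_h1_{|\omega|\le\Omega_1}-\bar N_h\big\|_2\to0,\qquad\bar N_h=\begin{bmatrix}0&b_h^*\\b_h&a_h+a_h^*\end{bmatrix},\tag{11}$$
where $a_h=\sum_ih_i\mathcal F\psi_i^e$ and $b_h=\sum_ih_i\mathcal F((1-\vartheta)\psi_i^v)$. Causal and anticausal functions are orthogonal, so
$$\tfrac12\|\bar N_h\|_2^2=\|a_h\|_2^2+\|b_h\|_2^2=:h^\top\mathcal I_\vartheta h .$$
The matrix $\mathcal I_\vartheta$ is positive definite, because it dominates $\mathcal I(d)$ when $\tau>0$ and equals $\mathcal I(0)$ when $\tau=0$.

*Effect on the data.* Let $\Pi_0$ and $\Pi$ be the orthogonal projectors onto the ranges of $JP$ and $S_0^*JP$. After a linear change of coordinates that does not depend on $h$, the data form a centered Gaussian vector $\xi$ on the range of $\Pi$, with covariance $I+\Pi N_h\Pi$.

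Since $\Pi_0P=JP$ and $\operatorname{rank}\Pi_0\le\operatorname{rank}P$,
$$\|(I-P)\Pi_0\|_{\rm HS}^2=\operatorname{rank}\Pi_0-\|JP\|_{\rm HS}^2\le\|(I-J)P\|_{\rm HS}^2.$$
Lemma 1(a) therefore gives $\|1_{|\omega|>\Omega_1}\Pi_0\|_{\rm HS}=O(1)$. Also $\|(I-J)S_0^*J\|_{\rm HS}=O(1)$, since $S_0$ is a constant plus convolution with an exponentially decaying kernel. The factorization $\Pi=S_0^*\Pi_0(S_0^*)^{-1}\Pi$, together with $\Pi_0=J\Pi_0$, now yields
$$\|1_{|\omega|>\Omega_1}\Pi\|_{\rm HS}+\|(I-J)\Pi\|_{\rm HS}=O(1).\tag{12}$$
By (9) and (12), every multiplier $g$ satisfies
$$\|g\Pi\|_{\rm HS}\le\sqrt T\|g\|_2+O(\|g\|_\infty).\tag{13}$$
Apply (11) and (13) inside the band, and (12) with $\|N_h\|_\infty\to0$ outside it. This gives
$$\|\Pi N_h\Pi-H_h\|_{\rm HS}\to0,\qquad H_h=T^{-1/2}\Pi\bar N_h\Pi.$$
The operator $H_h$ is linear in $h$ and tends to zero in operator norm. By (13),
$$h^\top\mathcal J_Th:=\tfrac12\|H_h\|_{\rm HS}^2\le h^\top\mathcal I_\vartheta h+o(1).$$

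*Likelihood ratio.* Expanding the Gaussian density shows that, under $h=0$, the log-likelihood ratio equals
$$\tfrac12(\xi^\top H_h\xi-\operatorname{tr}H_h)-\tfrac12h^\top\mathcal J_Th+o_p(1).$$
The first term has variance $h^\top\mathcal J_Th$. It is a sum of independent centered $\chi^2_1$ variables with uniformly vanishing weights.

Give the estimator one further independent observation, distributed as $N((\mathcal I_\vartheta-\mathcal J_T)_+^{1/2}h,I)$, where $(\cdot)_+$ is the positive part. This cannot increase the minimax risk. By Lyapunov's central limit theorem, the log-likelihood ratio becomes
$$h^\top\Delta_T-\tfrac12h^\top\mathcal I_\vartheta h+o_p(1),\qquad\Delta_T\Rightarrow N(0,\mathcal I_\vartheta).$$
Under such an expansion, the Hájek–Le Cam theorem [16, Thm. 3.11.5] states that all estimators $\hat h$ satisfy
$$\sup_{\mathcal H\text{ finite}}\ \liminf_T\ \max_{h\in\mathcal H}\mathbb E_h\,l(\hat h-h)\ge\mathbb E\,l\big(N(0,\mathcal I_\vartheta^{-1})\big)$$
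for every even loss $l\ge0$ with closed convex sublevel sets.

Take $\hat h=\sqrt T(\hat\theta-\theta_0)$. Letting $\vartheta\uparrow1_{(0,d)}$, and then $\eta\to0$ and $d\uparrow\tau$, gives $\mathcal I_\vartheta\to\mathcal I(\tau)$. If this limit is singular, use the loss $1_{|x|>c}$, whose Gaussian expectation tends to one. The following has been proved.

**Theorem 1.** *Assume A1–A3 and (3), and let $\delta>0$. If $\mathcal I(\tau)>0$, then*
$$\liminf_T\mathcal R_T(\delta)\ge\mathbb E\,l\big(N(0,\mathcal I(\tau)^{-1})\big).$$
*If $\tau=\infty$ and $\mathcal I(\infty)$ is singular, then $\sup_{\mathcal N_\delta}\mathbb P(\sqrt T|\hat\theta-\theta|>c)\to1$ for every estimator and every $c>0$.*

**Remark 1.** The theorem remains true for finite-order controllers of unrestricted order. Indeed, $F_i$ is continuous on the closed half-plane and vanishes at infinity, so it is a uniform limit of stable rational functions. At fixed $T$, the law of (2) is continuous in $L$ in total variation. No high controller gain is involved either: $|L_h-L_0|=O(T^{-\epsilon}(1+|\omega|)^{-k})$ for every $k$.

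### C. Uncertainty of the estimates

Assume now A4, $\tau<\infty$ and $(1-\eta)^2d>\tau$. Let the data come from loops $(\theta_T,\Lambda_T,L_T)$ converging to the nominal one.

*Regularity.* Since $\rho$ is even and $\operatorname{Re}r$ is integrable, $\bar r=O(1/\Omega)$. Hence $Z_\theta$, $\partial_iE_\theta$, and their derivatives in $\theta$ and $\omega$ are $O((1+|\omega|)^{-1})$, uniformly in $T$ and $\theta$. By Lemma 1(c), Lemma 2 applies to the entries of $m$, $\partial_im$ and $\hat\Gamma$. These three functions are Lipschitz on $\Theta$, with constants bounded by a multiple of $U((1+\omega^2)^{-1}I)=O_p(1)$. Pointwise in $\omega$,
$$Z_{\theta_T}S_T\to V=\begin{bmatrix}V^1\\V^2\end{bmatrix}=\begin{bmatrix}e^{-sd}\,r\otimes S_0\\r\otimes\Lambda_0^{1/2}[0\ \ I]\end{bmatrix}\in H^2 .$$
The rows of each block are linearly independent. There is no relation between the blocks, because $e^{-sd}$ is not rational. Therefore $\Gamma=\int VV^*d\mu>0$.

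*Bias.* At the true parameter, $E_{\theta_T}\Phi_T=\Lambda_T^{1/2}[0\ \ I]S_T^*$ and $E_{\theta_T}\Phi_TE_{\theta_T}^*=\Lambda_T$. The centering term of Lemma 2 thus vanishes for $m^2(\theta_T)$, by the choice of $\bar r$.

For $m^1(\theta_T)$, the centering term has entries $\int\varpi\rho\,r_kG\,d\mu$, where $G$ is bounded in $H^\infty$. A product of two $H^2$ functions has zero integral, so $\int\tilde w\,r_kG\,d\mu=0$. By Lemma 1(b),
$$|\varpi\rho-\tilde w|\le O(1/n)\,1_{|\omega|\le\Omega}+|\tilde w|\,1_{|\omega|\ge(1-\eta)\Omega}.$$
Together with (6), this bounds the centering term by
$$O\Big(\frac{\log\Omega}n+e^{-\pi(1-\eta)^2d\,\Omega/2}\Big).\tag{14}$$
This is $o(T^{-1/2})$, since $(1-\eta)^2d>\tau=\lim\log T/(\pi\Omega)$.

*Fluctuations.* For a real matrix $Y$, one has $\operatorname{tr}(Y^\top m(\theta_T))=U(Z_{\theta_T}^*Y^\top E_{\theta_T})$. The limit $g$ of this multiplier satisfies $S_0^*g^*S_0=[0\ \ I]^\top\Lambda_0^{1/2}YV$. This function is causal and hence orthogonal to its adjoint. Lemma 2 gives
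$$\sqrt T\operatorname{tr}(Y^\top m(\theta_T))\Rightarrow N\big(0,\operatorname{tr}(Y^\top\Lambda_0Y\Gamma)\big).\tag{15}$$
Lemma 2 and dominated convergence also give, in probability,
$$\hat\Gamma(\theta_0)\to\Gamma,\qquad\partial_im(\theta_0)\to-\Lambda_0^{1/2}G_i,\qquad G_i=\int\Psi_iV^*d\mu.\tag{16}$$
The term containing $\partial_iZ^2_\theta$ does not contribute, because the entries of $r\otimes\partial_iE_{\theta_0}S_0$ are products of two $H^2$ functions.

The output block of $\Phi_T$ differs from $\Lambda_T$ by a function bounded in $L^2$. Since $\int\rho\,d\mu=n/T$ and $\|\rho\|_2=O(\sqrt{n/T})$, the last statement of Lemma 2 gives $\hat\Lambda\to\Lambda_0$.

*Step 1.* One has $m^1(\theta_T)\to0$. Lemma 2 applied to $m^1(\theta)-m^1(\theta_0)$, and the Lipschitz bound, then show that uniformly on $\Theta$ and in probability
$$m^1(\theta)\to\bar m(\theta)=\int(E_\theta-E_{\theta_0})S_0V^{1*}d\mu .$$
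The functions $(s+\beta)^{-k}$ span a dense subspace of $H^2$, and $S_0^{\pm1}\in H^\infty$. As $p\to\infty$, the rows of $V^1$ therefore span a dense subspace of $e^{-sd}H^2$. A rational $H^2$ function orthogonal to this space has an impulse response that vanishes on $(d,\infty)$, and so it is zero.

Apply this fact to $\sum_ih_i\Psi_i$. The kernels of the Jacobian of $\bar m$ at $\theta_0$ decrease with $p$ to $\{0\}$, so the Jacobian is injective from some $p_1$ on. Hence $\theta_0$ is the only zero of $\bar m$ in an open neighborhood $\mathcal O$, for all $p\ge p_1$.

Apply the same fact to $(E_\theta-E_{\theta_0})S_0$. The zero sets of $\bar m$ in $\Theta\setminus\mathcal O$ are compact, decrease with $p$, and have empty intersection. They are thus empty from some $p_0\ge p_1$ on.

For $p\ge p_0$, it follows that $\tilde\theta\to\theta_0$ in probability. Since $|m^1(\tilde\theta)|\le|m^1(\theta_T)|=O_p(T^{-1/2})$, the mean value theorem and (16) give $\tilde\theta-\theta_T=O_p(T^{-1/2})$.

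*Step 2.* By (16), $\hat{\mathcal I}$ converges to the positive definite matrix
$$(\mathcal I_{d,p})_{ij}=\operatorname{tr}(G_i\Gamma^{-1}G_j^\top).$$
Expanding $m(\theta_T)$ around $\tilde\theta$ in (8) gives
$$\hat\theta-\theta_T=\mathcal I_{d,p}^{-1}\big[\operatorname{tr}(Y_i^\top m(\theta_T))\big]_{i=1}^q+o_p(T^{-1/2}),\qquad Y_i=\Lambda_0^{-1/2}G_i\Gamma^{-1}.$$
By (15), $\sqrt T$ times the bracket converges to $N(0,\mathcal I_{d,p})$.

Finally, $h^\top\mathcal I_{d,p}h$ is the squared norm of the row-wise projection of $\sum_ih_i\Psi_i$ onto the row space of $V$. These spaces increase with $p$. The closure of their union is $e^{-sd}H^2+H^2[0\ \ I]$, that is, the causal responses whose $v$-component vanishes on $(0,d)$. The projection onto this space has squared norm $h^\top\mathcal I(d)h$. This proves the next result.

**Theorem 2.** *Assume A1–A4 and (3), with $\tau<(1-\eta)^2d<\infty$. There is $p_0$, depending on the nominal loop and the tuning, such that for $p\ge p_0$ and every sequence of loops converging to the nominal one,*
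$$\sqrt T(\hat\theta-\theta_T)\Rightarrow N(0,\mathcal I_{d,p}^{-1}),\qquad\operatorname{plim}\hat{\mathcal I}=\mathcal I_{d,p}.$$
*Moreover, $\mathcal I_{d,p}\uparrow\mathcal I(d)$ as $p\to\infty$.*

Thus $\hat{\mathcal I}^{-1}/T$ provides asymptotically valid uncertainty bounds for $\theta$ and, by the delta method, for the simple eigenvalues of $A$.

### D. Optimal asymptotic variance

Theorem 2 holds along every convergent sequence of loops. The maximal risk of (8) over $\mathcal N_\delta$ therefore tends to $\mathbb E\,l(N(0,\mathcal I_{d,p}^{-1}))$ as $T\to\infty$ and then $\delta\to0$. Letting $p\to\infty$, and then $d\downarrow\tau$ with $\eta$ small enough, matches Theorem 1 for finite $\tau$.

Suppose next that $\tau=\infty$ and $\mathcal I(\infty)>0$, and fix any $d$ and $\eta$. The analysis of $m^2$ is unchanged, while (14) and A4 give $m^1(\theta_T)=o_p(1/\Omega)$. Let $\tilde\theta$ minimize
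$$|m^2(\theta)|+\max\big(|m^1(\theta)|-1/\Omega,\,0\big).$$
The minimum is $O_p(T^{-1/2})$. Hence $m^1(\tilde\theta)\to0$, and $\tilde\theta$ is consistent for large $p$, as before.

The rows of $V^2$ span a dense subspace of $H^2[0\ \ I]$ as $p\to\infty$, so the information of $m^2$ alone increases to $\mathcal I(\infty)$. Its limiting Jacobian is therefore injective for large $p$, which gives $\tilde\theta-\theta_T=O_p(T^{-1/2})$. Step 2, performed with $m^2$ and $Z^2_\theta$ only, then matches Theorem 1 as $p\to\infty$. The main result follows.

**Theorem 3.** *Assume A1–A4 and (3), and suppose that $\mathcal I(\tau)>0$, which is automatic for $\tau<\infty$. Then*
$$\lim_{\delta\to0}\liminf_T\mathcal R_T(\delta)=\lim_{\delta\to0}\limsup_T\mathcal R_T(\delta)=\mathbb E\,l\big(N(0,\mathcal I(\tau)^{-1})\big).\tag{17}$$

**Remark 2.** If some $\psi_i^v$ is not identically zero, analyticity gives $\mathcal I(\tau)\ne\mathcal I(0)$ for all $\tau>0$. Under A4, the CRB can then be approached if and only if $n/(T\log T)\to\infty$.

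**Remark 3.** Suppose that the nominal loop has no feedback, $L_0=[L_u\ \ 0]$, and that some parameter direction changes only $B$. Then $S_0$ is block lower triangular and $\psi^e=0$ in that direction, so $\mathcal I(\infty)$ is singular. If $n=o(T\log T)$, the mere possibility of arbitrarily weak feedback rules out a uniform rate $T^{-1/2}$.

## V. Laguerre-domain comparison

The logarithmic factor is a property of the basis. To see this, assume A4 and replace the functions in (2) by the Laguerre functions that start at $-T/2$:
$$\mathcal F\phi_k=e^{sT/2}\frac{\sqrt{2\kappa}}{s+\kappa}\Big(\frac{s-\kappa}{s+\kappa}\Big)^k,\qquad\kappa=\frac{2n(1+\sigma)}T,\qquad\sigma=n^{-1/4}.$$
The record is projected once, without time shifts. The causal structure of such expansions is known from [4]. The proof of Lemma 2 uses three properties of the basis, which are checked in turn.

First, $\rho=(1+\sigma)^{-1}\kappa^2/(\kappa^2+\omega^2)$ is bounded and tends to one.

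Second, Parseval's identity on $\operatorname{Re}s=-\sigma\kappa$ gives, for $k<n$,
$$\int_{T/2}^\infty\phi_k^2\,dt\le\frac{e^{-2\sigma\kappa T}}{1-\sigma}\Big(\frac{1+\sigma}{1-\sigma}\Big)^{2n}=e^{-4\sqrt n+O(n^{1/4})}.$$
Hence $\|(I-J)P\|_{\rm tr}\to0$.

Third, $P=P_+-\mathcal BP_+\mathcal B^*$, where $P_+$ restricts to $t\ge-T/2$ and $\mathcal B=((s-\kappa)/(s+\kappa))^n$. The rank of a Hankel operator is at most the degree of its rational symbol. Thus $\|[P,g]\|_{\rm tr}=O(\|g\|_\infty)$ for rational $g$ of bounded degree.

Now use only the first block of (7), with $\varpi=(\kappa-s)/(\kappa+s)$. All multipliers are then rational of bounded degree, and $\varpi\to1$. Moreover,
$$\varpi\rho=\frac{\kappa^2}{(1+\sigma)(\kappa+s)^2}\in H^2,$$
so the centering term bounded in (14) is exactly zero. The rest of Section IV-C applies with $d=0$ and $V=V^1$.

**Theorem 4.** *Under A1–A4, the conclusions of Theorem 2 hold for this Laguerre estimator with $d=0$. Its asymptotic covariance tends to the CRB $\mathcal I(0)^{-1}$ as $p\to\infty$, however slowly $n/T$ diverges.*

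## VI. First-order example

Consider
$$\dot x=-ax+bu,\qquad y=x+\dot e,\qquad a>0,\quad b\ne0,$$
with $\theta=(a,b)$, $\Lambda_0=1$ and nominal input $u=\dot v$. Assume A4.

### A. Optimal eigenvalue uncertainty

Here $\psi^e=0$ and $(\psi^v_1,\psi^v_2)=(-bte^{-at},e^{-at})$. Inverting (5) gives the optimal asymptotic variance of the eigenvalue:
$$[\mathcal I(\tau)^{-1}]_{11}=\frac{8a^3}{b^2}\,e^{2a\tau}.$$
With $n\sim c\,T\log T$ Hermite coefficients, the CRB is thus multiplied by $e^{a/(2\pi c)}$.

### B. The limit of HD-PBSID

Apply HD-PBSID [6], [7] to the nominal loop, with $\beta=a$ and past and future windows of length one. For this tuning the predictor has no truncation error. Let $\tilde{\mathcal D}$ be the skew-symmetric Hermite differentiation matrix, and let $R=(\tilde{\mathcal D}+aI)^{-1}$. The first regression is
$$\underline y=\hat{\underline x}+\hat D\underline u+\hat{\underline e},\qquad\hat{\underline x}=(\hat b\,\underline u+\hat k\,\underline y)R,$$
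and $\hat{\underline x}$ is the state estimate up to scale. It satisfies exactly
$$\hat{\underline x}\tilde{\mathcal D}=(\hat k-a)\hat{\underline x}+(\hat b+\hat k\hat D)\underline u+\hat k\hat{\underline e},$$
so the final regression returns $\hat A=\hat k-a$.

In one channel, $P\partial_t(I-P)$ has rank one. Hence $R$ represents $P(s+a)^{-1}P$ up to an operator of rank one and norm at most $2/a$. Lemma 2 then gives
$$\frac1T\underline zR\underline z^\top\to\mathcal M=\lim\int\frac{\Phi_0\,\rho}{i\omega+a}\,d\mu=\begin{bmatrix}\frac12&\frac b{2a}\\[2pt]0&\frac12+\frac{b^2}{4a^2}\end{bmatrix}.$$
Skew-symmetry gives $RR^\top=(R+R^\top)/(2a)$. The regressor $\underline u$ drops out in the limit, because $\underline u\,\underline u^\top/T\to\infty$ while its products with $\underline y$ and $\underline zR$ are $O_p(T)$. The limiting normal equations are
$$\frac{\mathcal M+\mathcal M^\top}{2a}\begin{bmatrix}\hat b\\\hat k\end{bmatrix}=\mathcal M\begin{bmatrix}0\\1\end{bmatrix}.$$
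Their solution has $\hat k=4a^3/(b^2+4a^2)$, and therefore
$$\operatorname{plim}\hat A=-a\,\frac{b^2}{b^2+4a^2}\ne-a.\tag{18}$$
HD-PBSID is thus inconsistent in this example, although the loop is open. The bias comes from the term $1/2$ in $\mathcal M_{22}$, which is the correlation between the innovation and its own filtered version. A similar effect is known for symmetric derivative approximations [17]. The bias is small at high signal-to-noise ratio, which is the setting of the simulations in [7].

## VII. CONCLUSIONS

Under A1–A4, and whenever $\mathcal I(\tau)$ is nonsingular, the optimal asymptotic covariance obtainable from Hermite coefficients under unknown feedback is $\mathcal I(\tau)^{-1}$, with $\tau=\lim T\log T/(4\pi n)$. It is approached, as the tuning is refined, by estimators that need no model of the controller and that supply their own uncertainty bounds. Laguerre coefficients avoid the logarithmic penalty. The analysis does not cover direct feedthrough, excitation spectra that decay at high frequency, or quadrature errors in the projections. The first step of the estimator is a nonconvex minimization.

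## APPENDIX

### A. Proof of Lemma 1

The standard facts on Hermite functions used here are in [18]. They include $h_k''=(x^2-2k-1)h_k$, $\mathcal Fh_k=\sqrt{2\pi}(-i)^kh_k$ and $\|h_k\|_\infty=O((k+1)^{-1/12})$. Write $x_k=\sqrt{2k+1}$ and $x_*=x_{n-1}$.

(a) Both $\|(I-J)\phi_k\|^2$ and $\|1_{|\omega|>\Omega}\phi_k\|^2$ equal $\epsilon_k^2=\int_{|x|>x_*}h_k^2$. Let $j=n-1-k\ge1$ and $x'=(x_k+x_*)/2$. For $x\ge x'$ one has $x^2-x_k^2\ge j/2$, so the maximum principle gives
$$|h_k(x)|\le\|h_k\|_\infty e^{-\sqrt{j/2}\,(x-x')}.$$
Since $x_*-x'\ge j/(2x_*)$,
$$\epsilon_k^2=O\big((k+1)^{-1/6}j^{-1/2}e^{-j^{3/2}/(2\sqrt n)}\big).$$
With $\epsilon_{n-1}\le1$, summation yields $\sum\epsilon_k^2=O(1)$ and $\sum\epsilon_k=O(n^{1/6})$.

(b) This is the semicircle law with its known rate [19], and a short proof is included. One has $\rho(\omega)=(\pi/x_*)k_n(x_*\omega/\Omega)$, where $k_n=\sum_{k<n}h_k^2$. Mehler's formula gives $\sum_kt^kh_k^2\le(\pi(1-t^2))^{-1/2}$. Taking $t=1-1/(2n)$ shows that $k_n=O(\sqrt n)$, so $\rho$ is bounded.

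Let $\nu=\sqrt{2n+1-x^2}$ and $\mathcal E=h_n'^2+\nu^2h_n^2$. The Christoffel–Darboux formula and the differential equation give
$$\mathcal E=2k_n+h_n^2,\qquad(\mathcal E/\nu)'=x\nu^{-3}(h_nh_n')'.$$
On $|x|\le cx_*$, the function $x\nu^{-3}$ is monotone and $O(1/n)$, and $|h_nh_n'|\le\mathcal E/(2\nu)=O(1)$. Integration by parts shows that $\mathcal E/\nu$ varies by $O(1/n)$ there. Its value at zero is $2/\pi+O(1/n)$, by Stirling's formula. Since $h_n^2\le\mathcal E/\nu^2=O(n^{-1/2})$, it follows that $k_n=\nu/\pi+O(n^{-1/2})$, which proves the claim.

(c) By the derivative recurrence, $[P,\partial_t]$ has rank two in each channel and norm $\sqrt{n/2}/\alpha\le\Omega$. Duhamel's formula gives $\|[P,e^{-t\partial_t}]\|_{\rm tr}=O(\Omega|t|)$. Up to a constant, $g=\int\check g(t)e^{-t\partial_t}dt$, where $\check g$ is its kernel. The Cauchy–Schwarz inequality gives $\int|t|\,|\check g|\,dt=O(\|g'\|_2+\|g''\|_2)$. ∎

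### B. Proof of Lemma 2

Three consequences of Lemma 1 and A4 are used:

- $\rho$ is bounded and tends to one pointwise.
- $\|(I-J)P\|_{\rm tr}=o(\sqrt T)$.
- $\|[P,g]\|_{\rm tr}=T^{o(1)}$ for every fixed bounded rational $g$.

The variable $TU(g_T)$ is the quadratic form of the finite-rank operator $Q=S_T^*JPg_TPJS_T$ in standard white noise. Its mean is $\operatorname{tr}Q$ and its variance is $\frac12\|Q+Q^*\|_{\rm HS}^2$. Moreover,
$$\|JPg_TPJ-Pg_T\|_{\rm tr}\le2\|g_T\|_\infty\|(I-J)P\|_{\rm tr}+\|[P,g_T]\|_{\rm tr}=o(\sqrt T).\tag{19}$$
By (9), the mean of $U(g_T)$ equals the stated centering term up to $o(T^{-1/2})$.

Equation (9) also gives $\|gP\|_{\rm HS}^2=O(T\|g\|_2^2)$, and hence $T\operatorname{Var}U(g)=O(\|g\|_2^2)$ for every bounded $g\in L^2$. Now $g_T\to g$ in $L^2$, and rational functions are dense in $L^2$. It therefore suffices to prove the limit law of $\sqrt T(U(g)-\mathbb EU(g))$ for a fixed rational $g\in L^2$.

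Let $H=(g+g^*)\Phi_0$. By (19) and $\|\Phi_T-\Phi_0\|_\infty\to0$, the operator $JP(g+g^*)PJ\Phi_T$ differs from $PH$ by $o(\sqrt T)$ in Hilbert–Schmidt norm. Consequently,
$$\|Q+Q^*\|_{\rm HS}^2=\operatorname{tr}(PHPH)+o(T)=\operatorname{tr}(PH^2)+o(T)=T\|S_0^*(g+g^*)S_0\|_2^2+o(T).$$
The eigenvalues of $Q+Q^*$ are bounded, so Lyapunov's theorem gives the normal limit.

For a constant $g$, (19) still holds and $\operatorname{Var}U(g)=O(n/T^2)\to0$. This proves the last statement. ∎
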